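\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathbb A}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[A two-sided form of Arak's inequality]{A two-sided form of Arak's inequality\\ for concentration functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be an infinitely divisible distribution on $\R^d$, and let $\Phi(D)$ be the Gaussian mean of the modulus of its characteristic function, a smoothed concentration function. We express $\Phi(D)$ through the arithmetic structure of the spectral measure, up to a factor bounded by an absolute power of $e\,\Phi(D^{1/2})/\Phi(D)$. No constant depends on $D$ or on $d$. We deduce two-sided bounds for concentration in Euclidean balls of suitable radius, for $D$ and for sums of sufficiently many identically distributed vectors. We also obtain a necessary and sufficient condition for the recurrence of a symmetric random walk in terms of its steps, and an inverse Littlewood--Offord theorem with the optimal size exponent and dimension-free constants, in which the number of exceptions is at least a power of the logarithm of the inverse concentration.
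\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out which properties of the summands determine the concentration function of a sum. We look for a single quantity that bounds it from above and from below.

For a random vector $S\in\R^d$ with distribution $F$, put
\[
Q(F,\tau)=\sup_{x\in\R^d}\PP\{\|S-x\|\le\tau/2\},\qquad\tau>0,
\]
where $\|\cdot\|$ is the Euclidean norm. The Littlewood--Offord problem concerns the distribution $F_a$ of $\sum_{k=1}^nX_ka_k$, where $X_k$ are i.i.d.\ random variables and $a_k\in\R^d$.

Ess\'een \cite{E} estimated $Q$ from both sides by integrals of the characteristic function. Two kinds of upper bounds take the arithmetic of the summands into account. Arak \cite{A,AZ} showed that if the concentration is large, then the summands lie near a progression. The inverse principles of Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV} are of the same kind. Rudelson and Vershynin \cite{RV} showed that if the least common denominator is large, then the concentration is essentially no larger than for a Gaussian vector. G\"otze and Zaitsev \cite{GZ} derive bounds of both kinds from a reduction to infinitely divisible distributions. Their bound of the second kind involves the determinant of $\sum a_ka_k^T$. All these bounds are one-sided, and their multivariate versions depend on $d$. We show that one determinant, which includes the coordinates in a progression, gives a two-sided bound.

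We begin with notation. The letter $c$ stands for positive absolute constants, which may change from one occurrence to the next; numbered constants are fixed. We write $A\ll B$ for $A\le cB$, and $A\asymp B$ for $A\ll B\ll A$. A subscript $d$ marks dependence on the dimension. We put $|x|=\max_j|x_j|$ for vectors, and $|K|$ is the cardinality of a finite set. The closed Euclidean $\tau$-neighborhood of $K$ is $[K]_\tau$. Products and powers of measures are convolutions, $E_x$ is the unit mass at $x$, and $e(W)$ is the compound Poisson distribution with finite spectral measure $W$. The symmetrization of $F$, with characteristic function $|\widehat F|^2$, is denoted by $\widetilde F$. Inequalities between symmetric matrices refer to quadratic forms.

A convex generalized arithmetic progression (CGAP) of rank $r$ and size $s$ is the image of $\Z^r\cap\mathcal V$ under a linear map into $\R^d$, where $\mathcal V\subset\R^r$ is symmetric and convex and $|\Z^r\cap\mathcal V|=s$. Arak's inequality reads as follows (see \cite[Chapter~II, Theorem~4.3]{AZ} or \cite[Theorem~1]{GZ}).

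\begin{theorem}[Arak]\label{tA}
Let $d=1$, and let $\beta$ be the infimum of $W\{\R\setminus[K]_\tau\}$ over all CGAPs $K$ of rank $r$ and size at most $s$. Then
\[
Q(e(W),\tau)\le c^{r+1}\Big(\frac1{s\sqrt\beta}+\frac{(r+1)^{5r/2}}{\beta^{(r+1)/2}}\Big).
\]
\end{theorem}

Let $\xi$ be a standard Gaussian vector in $\R^d$. For $\sigma>0$, put
\[
\Phi(F,\sigma)=\E|\widehat F(\xi/\sigma)|.
\]
We have $\E e^{-\|S-x\|^2/2\sigma^2}\le\Phi(F,\sigma)$, with equality if $x=0$ and $\widehat F\ge0$. Hence
\begin{equation}\label{QPhi}
Q(F,\tau)\le e^{\tau^2/8\sigma^2}\,\Phi(F,\sigma),
\end{equation}
and $Q(F,\tau)\asymp_d\Phi(F,\tau)$ if $\widehat F\ge0$.

Let $D$ be infinitely divisible, with Gaussian covariance matrix $\Sigma$ and L\'evy spectral measure $W$. Then $|\widehat D|=e^{-\psi}$, where
\[
\psi(t)=\tfrac12\langle\Sigma t,t\rangle+\int\big(1-\cos\langle t,x\rangle\big)\,W\{dx\}.
\]
The distribution $D^\lambda$ corresponds to $\lambda\Sigma$ and $\lambda W$. The function $\ell(\lambda)=-\log\Phi(D^\lambda,\sigma)$ is non-decreasing and concave, and $\ell(0)=0$. Define the {\it doubling exponent}
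\[
m(D,\sigma)=1+\log\frac{\Phi(D^{1/2},\sigma)}{\Phi(D,\sigma)}=1+\ell(1)-\ell(1/2).
\]
It never exceeds $1+\ell(1)$, and it is often much smaller. For example, $m(D^\lambda,\sigma)$ stays bounded as $\lambda\to\infty$ if $\Phi(D^\lambda,\sigma)$ has the order of a regularly varying function.

A {\it model}\/ of rank $r\ge0$ consists of a lattice $\Lambda$ with $\Z^r\subset\Lambda\subset\R^r$, a linear map $h:\R^r\to\R^d$, a Borel set $A\subset\R^d\setminus\{0\}$, and a Borel map $\nu:\R^d\setminus A\to\Lambda$ with $\nu(0)=0$. The points of $A$ are exceptional. Every other point $x$ is approximated by $h\nu(x)$. Put
\[
y(x)=\big(\nu(x),\ (x-h\nu(x))/\sigma\big)\in\R^r\times\R^d,
\]
\[
\A=0\oplus\sigma^{-2}\Sigma+\int_{\R^d\setminus A}y(x)\,y(x)^T\,W\{dx\},\qquad
\Delta=[\Lambda:\Z^r]\sqrt{\det(I+\A)}.
\]
We consider only models for which $W\{A\}$ and $\tr\A$ are finite, and define
\[
\B(D,\sigma)=\sup\ e^{-W\{A\}-r}\,\Delta^{-1},
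\]
the supremum being taken over all such models. Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $c_1\ge1$ such that, for every $d$, every infinitely divisible distribution $D$ on $\R^d$ and every $\sigma>0$,
\begin{equation}\label{two}
\B(D,\sigma)\le\Phi(D,\sigma)\le e^{c_1m}\,\B(D,\sigma),\qquad m=m(D,\sigma).
\end{equation}
Moreover, there exists a model with
\begin{equation}\label{model}
W\{A\}+r+\tr\big(\A(I+\A)^{-1}\big)\le c_1m,\qquad \Delta\le e^{c_1m}/\Phi(D,\sigma).
\end{equation}
\end{theorem}

Models of rank zero involve only truncated second moments, as in the classical bounds. They do not suffice. If $d=\sigma=1$ and $W=nE_b$ with $b$ large, they give $\max\{e^{-n},(1+nb^2)^{-1/2}\}$, while the true order $n^{-1/2}$ is attained at rank one.

The quantity $\B$ enters both sides of \eqref{two} to the first power. Thus it gives the exact order of $\Phi$ whenever $m$ is bounded. The doubling exponent disappears from the bound if we change the time slightly or integrate over it.

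\begin{corollary}\label{cor1}
Let $L=2+\log(1/\Phi(D,\sigma))$. Then $\Phi(D,\sigma)\ll\B(D,\sigma)^c$, and $\Phi(D,\sigma)\ll\B(D^\lambda,\sigma)$ for $\lambda=L^{-c}$. Furthermore, for all $T\in(0,\infty]$,
\begin{equation}\label{green}
\int_0^T\Phi(D^\lambda,\sigma)\,d\lambda\asymp\int_0^T\B(D^\lambda,\sigma)\,d\lambda .
\end{equation}
\end{corollary}

\begin{corollary}\label{cor2}
Let $S_\lambda$ be a symmetric L\'evy process in $\R^d$, and let $S_1$ have distribution $D$. Then
\[
\int_0^T\PP\{\|S_\lambda\|\le\tau\}\,d\lambda\asymp_d\int_0^T\B(D^\lambda,\tau)\,d\lambda,\qquad \tau>0,\quad T\in(0,\infty].
\]
A random walk with a symmetric step distribution $F$ is recurrent if and only if $\sum_n\B(e(nF),1)=\infty$.
\end{corollary}

The criterion of Chung and Fuchs is stated through $\widehat F$. Shepp \cite{S1} gave a criterion in terms of the tails of $F$ under a unimodality assumption, and he showed \cite{S2} that a recurrent walk may have arbitrarily heavy tails. Corollary~\ref{cor2} identifies the information about the steps that is needed in the general symmetric case.

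We now return to $Q$ and to sums of independent vectors. For $F=F_1\cdots F_n$, put
\begin{equation}\label{acc}
W=\frac12\sum_{k=1}^n\widetilde F_k,\qquad D=e(W).
\end{equation}
An atom of $W$ at the origin plays no role. Clearly $|\widehat F|\le|\widehat D|$.

\begin{theorem}\label{tQ}
Let $F=D$ be infinitely divisible, or let $F=F_1\cdots F_n$ with $D$ given by \eqref{acc}. Let $\sigma>0$, $m\ge m(D,\sigma)$ and $\tau=c_2\sigma\sqrt m$. Then $Q(F,\tau)\le e^{cm}\B(D,\sigma)$. The opposite inequality $Q(F,\tau)\ge e^{-cm}\B(D,\sigma)$ holds in each of the following cases:

{\rm(a)} $F=D$;

{\rm(b)} $F_1=\dots=F_n$ and $n\ge4c_1m$;

{\rm(c)} $\widetilde F_k\{\{0\}\}\ge m(D,\sigma)/m$ for all $k$.
\end{theorem}

Case (c) covers weighted sums of random signs, with $m=2m(D,\sigma)$. Since $Q(F,\tau)\le(1+2\tau/\sigma)^dQ(F,\sigma)$, one may replace $\tau$ by $\sigma$ at the cost of a factor depending on $d$ only. Some restriction in the lower bound is necessary: for $n=1$ we have $\B(D,\sigma)\gg1$, while $Q(F,\tau)$ may be arbitrarily small.

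The closest earlier results, apart from Theorem~\ref{tA}, are those of Nguyen and Vu \cite{NV} and Tao \cite{T}. They concern polynomially small concentration, for weighted sums in a fixed dimension and for symmetric measures on discrete groups respectively. Their constants depend on the degree of the polynomial.

Our proof uses level sets of the characteristic function, as Hal\'asz \cite{H} did, and a Freiman-type theorem, as in \cite{NV}. We apply the latter to the nearest integer vectors, which appear in the least common denominator method. We need two deep results. The first is the weak polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem~1.3]{GGMT}.

\begin{lemma}\label{lPFR}
Let $\mathcal Z\subset\Z^n$ be finite and non-empty, and let $|\mathcal Z+\mathcal Z|\le K|\mathcal Z|$. Then some affine subspace of dimension at most $c\log K$ contains at least $K^{-c}|\mathcal Z|$ points of $\mathcal Z$.
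\end{lemma}

The determinant of a lattice is its covolume in its linear span, and $\det\{0\}=1$. A lattice is called stable if its determinant is $1$ and all its sublattices have determinant at least $1$. Regev and Stephens-Davidowitz \cite[Section~6]{RS} deduced the next statement from the slicing conjecture, which was then proved by Klartag and Lehec \cite{KL}.

\begin{lemma}\label{lRS}
A stable lattice of rank $k$ has covering radius at most $c\sqrt k$.
\end{lemma}

Section~\ref{s2} contains the inverse principles that follow from Theorem~\ref{main}. That theorem is proved in Sections~\ref{s3}--\ref{s5}, and its consequences in Section~\ref{s6}.

\section{Inverse principles}\label{s2}

Let $X$ denote a copy of $X_1$, and let $\widetilde X=X_1-X_2$. Nguyen and Vu \cite{NV} proved the following (see \cite[Theorem~6]{GZ}). Suppose that $X$ is non-degenerate, $q=Q(F_a,\tau)\ge n^{-C}$ and $n^\varepsilon\le n'\le n$. Then all but $n'$ of the $a_k$ lie within distance $O(\tau)$ of a progression of bounded rank and of size $\max\{O(q^{-1}(n')^{-1/2}),1\}$. The constants depend on $C$, $\varepsilon$, $d$ and the distribution of $X$.

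G\"otze and Zaitsev \cite[Theorems~7 and~9]{GZ} obtained non-asymptotic versions from Theorem~\ref{tA}. For $d>1$ they take a product of $d$ one-dimensional progressions, so the ranks are added and the sizes are multiplied. The next theorem has no such loss, and it applies to arbitrary summands.

\begin{theorem}\label{tinv}
Let $F$ be infinitely divisible with spectral measure $W$, or let $F=F_1\cdots F_n$ with $W$ given by \eqref{acc}. Let $q=Q(F,\tau)$, $L=2+\log(1/q)$ and $N\ge L^{c_3}$. Then there exists a CGAP $K\subset\R^d$ of rank $r$ and size $s$ such that $W\{\R^d\setminus[K]_\tau\}\le N$ and
\begin{equation}\label{size}
r\ll\frac L{\log N},\qquad s\ll\frac1q\Big(\frac{(r+1)^c}{N}\Big)^{r/2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor3}
Let $\tau,\varkappa>0$, $p=\PP\{|\widetilde X|>\tau/\varkappa\}$ and $q=Q(F_a,\tau)$. Suppose that $N=pn'/2$ satisfies $N\ge L^{c_3}$, where $L=2+\log(1/q)$. Then all but at most $n'$ of the $a_k$ belong to $[K]_\varkappa$, where $K$ is a CGAP whose rank and size satisfy \eqref{size}.
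\end{corollary}

The constants are absolute, so Corollary~\ref{cor3} holds for weights in any Hilbert space. For bounded $r$, the order $q^{-1}N^{-r/2}$ is the optimal one known from the discrete case \cite{NV}. One may pass from CGAPs to ordinary generalized arithmetic progressions by the John-type theorem of Tao and Vu, as in \cite[Lemma~1]{GZ}. This multiplies the size by a factor depending on $r$ only.

\section{Lower bounds}\label{s3}

By scaling, we assume from now on that $\sigma=1$. If $\zeta$ is a centered Gaussian vector with covariance matrix $\A$, then
\begin{equation}\label{gauss}
\E e^{-\|\zeta-y\|^2/2}=\det(I+\A)^{-1/2}\exp\big(-\tfrac12\langle(I+\A)^{-1}y,y\rangle\big).
\end{equation}

\begin{lemma}\label{llow}
Let $\Lambda\supset\Z^r$ be a lattice in $\R^r$, and let $h:\R^r\to\R^d$ be linear. Let $Y=(Y_1,Y_2)\in\Lambda\times\R^d$ be a random vector with covariance matrix $\mathbb C$, and put $S=hY_1+Y_2$. For a matrix $\A\ge0$, put $\Delta=[\Lambda:\Z^r]\sqrt{\det(I+\A)}$. Then
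\begin{equation}\label{low1}
\sup_x\E e^{-\|S-x\|^2/2}\ge\Delta^{-1}\exp\big(-r-\tfrac12\tr(\mathbb C(I+\A)^{-1})\big).
\end{equation}
If $Y$ is symmetric and infinitely divisible and $\mathbb C=\A$, then
\begin{equation}\label{low2}
\E e^{-\|S\|^2/2}\ge\Delta^{-1}e^{-r}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_{j\in\Z}e^{-(j-u)^2/2}<e$ for all $u$. Splitting according to the value of $Y_1$, we get, for every $y\in\R^{r+d}$,
\begin{equation}\label{low3}
\E e^{-\|Y-y\|^2/2}\le e^r[\Lambda:\Z^r]\sup_x\E e^{-\|S-x\|^2/2}.
\end{equation}
Take $y=\E Y+\zeta$ and average over an independent $\zeta$. Then \eqref{gauss} and Jensen's inequality give \eqref{low1}.

In the second case the supremum in \eqref{low3} is attained at $x=0$. The characteristic function of $Y$ is at least $e^{-\langle\A t,t\rangle/2}$, so $\E e^{-\|Y\|^2/2}\ge\det(I+\A)^{-1/2}$. It remains to take $y=0$.
\end{proof}

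\begin{proof}[Proof of the left inequality in \eqref{two}]
Fix a model. The function $|\widehat D|$ is the characteristic function of a sum $S_0+S$ of independent symmetric vectors, where $S_0$ accounts for the restriction of $W$ to $A$. Thus $\PP\{S_0=0\}\ge e^{-W\{A\}}$.

Let $Y$ be symmetric and infinitely divisible, with Gaussian covariance $0\oplus\Sigma$, and with spectral measure equal to the even part of the image of $W|_{\R^d\setminus A}$ under $y$. Its covariance matrix is $\A$. The component $Y_1$ is compound Poisson with values in $\Lambda$, and $S$ is distributed as $hY_1+Y_2$. By \eqref{low2},
\[
\Phi(D,1)=\E e^{-\|S_0+S\|^2/2}\ge e^{-W\{A\}-r}\Delta^{-1}.\qedhere
\]
\end{proof}

\section{Weighted sums and lattices of approximate relations}\label{s4}

In this section we treat spectral measures of the form $\sum E_{a_k}$. For $a=(a_1,\dots,a_n)\in(\R^d)^n$, put
\[
\chi_a(t)=\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big),\qquad
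\varphi_a(\lambda)=\E e^{-\lambda\chi_a(\xi)},
\]
\[
\ell_a(\lambda)=-\log\varphi_a(\lambda),\qquad m_a=1+\ell_a(1)-\ell_a(1/4).
\]
Let $U$ be the $n\times d$ matrix with rows $a_k$, and let $\G=UU^T$. For a subgroup $\Gamma\subset\Z^n$, we denote by $\det\Gamma$ its determinant with respect to the quadratic form
\[
\langle(I+\G)z,z\rangle=\|z\|^2+\Big\|\sum z_ka_k\Big\|^2 .
\]
The corank of $\Gamma$ is $n$ minus its rank. We call $\Gamma$ primitive if $\Gamma=\Z^n\cap\R\Gamma$, where $\R\Gamma$ is its linear span.

\begin{theorem}\label{tsample}
There is a primitive subgroup $\Gamma\subset\Z^n$ of corank at most $cm_a$ such that $\log\det\Gamma\le\ell_a(1)+cm_a$.
\end{theorem}

We need three lemmas. The first one bounds the effective dimension of the weights.

\begin{lemma}\label{ldim}
We have $\tr\big(\G(I+\G)^{-1}\big)\ll m_a$.
\end{lemma}

\begin{proof}
Put $\mathbb P=\G(I+\G)^{-1}$, so that $0\le\mathbb P\le I$. Let $\mathbf E_*$ denote expectation for the density proportional to $\exp(-\|t\|^2/2-\chi_a(t))$. Jensen's inequality gives $\exp(\mathbf E_*\chi_a/2)\le\varphi_a(1/2)/\varphi_a(1)$, whence $\mathbf E_*\chi_a\le2m_a$.

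The function $e^{-\chi_a(t)}$ is a mixture of the functions $\cos\langle t,x\rangle$, and
\[
\E\langle\xi,u\rangle^2\cos\langle\xi,x\rangle=\big(\|u\|^2-\langle u,x\rangle^2\big)e^{-\|x\|^2/2}\le\|u\|^2\,\E\cos\langle\xi,x\rangle .
\]
Hence $\mathbf E_*tt^T\le I$, and $\mathbf E_*\|(I+\G)^{-1}Ut\|^2\le\tr\mathbb P$.

Let $s(t)=(\sin\langle t,a_k\rangle)_{k=1}^n$, so that $\|s\|^2\le2\chi_a$. Integrating by parts with the vector field $U^T(I+\G)^{-1}s(t)$, we obtain
\[
\mathbf E_*\sum_k\mathbb P_{kk}\cos\langle t,a_k\rangle=\mathbf E_*\langle(I+\G)^{-1}Ut,s\rangle+\mathbf E_*\langle\mathbb Ps,s\rangle .
\]
Therefore $\tr\mathbb P-2m_a\le\sqrt{4m_a\tr\mathbb P}+4m_a$, which proves the lemma.
\end{proof}

On a level set of $\chi_a$, the numbers $\langle t,a_k\rangle$ are close to $2\pi\Z$ in the mean square. The next lemma finds a large subset on which all of them are close to $2\pi\Z$. The loss does not depend on $n$.

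\begin{lemma}\label{lbohr}
Put $V(t)=\|t\|^2/2+\chi_a(t)$ and $J(\lambda)=\int_{\R^d}e^{-\lambda V(t)}dt$. Suppose that $m\ge1$, $d\ll m$ and $J(1/2)\le e^{cm}J(1)$. Then, for a suitable constant $c'$, the set
\[
\Omega=\big\{t:\ V(t)\le c'm,\ \ |Ut-2\pi z|\le\pi/4\text{ for some }z\in\Z^n\big\}
\]
satisfies $\vol\Omega\ge e^{-cm}J(1)$.
\end{lemma}

\begin{proof}
The function $J$ is non-increasing and logarithmically convex. Hence $e^{-cm}J(1)\le J(8)\le J(4)\le J(1)$.

The function $e^{-4V}$ is the characteristic function of a bounded probability density $u$, and $\|u\|_2^2=(2\pi)^{-d}J(8)$. Let $Y$ have density $p=u^2/\|u\|_2^2$, and let $H$ denote differential entropy. By Jensen's inequality,
\begin{equation}\label{ent}
H(Y)\le2\log\int\sqrt p=-\log\|u\|_2^2\le-\log J(1)+cm .
\end{equation}
Put $\eta_k=\|\sqrt{p(\cdot-a_k)}-\sqrt p\,\|_2^2$. Plancherel's identity and Jensen's inequality give
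\begin{equation}\label{hel}
\sum_k\eta_k=\frac2{J(8)}\int\chi_a\,e^{-8V}\le\frac12\log\frac{J(4)}{J(8)}\ll m .
\end{equation}

Take a non-zero smooth even non-negative function supported in $[-\pi/8,\pi/8]$. Convolve it with itself, normalize the value at zero to be $1$, and extend the result with period $2\pi$. We get the characteristic function $f$ of a distribution $(w_j)_{j\in\Z}$, where $w_j$ decreases faster than any power of $|j|$. Let $Z_1,\dots,Z_n$ have this distribution and be independent of each other and of $Y$.

Fix $k$, and put $p_j=p(\cdot-ja_k)$ and $\overline p=\sum w_jp_j$. Below we omit the indices with $w_j=0$. We use the bound $p_j/\overline p\le1/w_j$, the elementary inequality
\[
x\log x-x+1\ll(1+\log^+x)(\sqrt x-1)^2,
\]
and the convexity of the squared Hellinger distance. They give
\begin{align*}
H(Y+Z_ka_k)-H(Y)&=\sum_jw_j\int p_j\log\frac{p_j}{\overline p}\\
&\ll\sum_{i,j}w_iw_j\Big(1+\log\frac1{w_j}\Big)\|\sqrt{p_i}-\sqrt{p_j}\|_2^2\ll\eta_k,
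\end{align*}
since $\|\sqrt{p_i}-\sqrt{p_j}\|_2^2\le(i-j)^2\eta_k$.

Let $R=Y+\sum Z_ka_k$. The submodularity of entropy for sums, which goes back to Kaimanovich and Vershik \cite{KV}, states that
\[
H(R)-H(Y)\le\sum_k\big(H(Y+Z_ka_k)-H(Y)\big).
\]
By \eqref{ent} and \eqref{hel}, $H(R)\le-\log J(1)+cm$. The integral of the squared density of $R$ is at least $e^{-H(R)}$. Therefore
\begin{equation}\label{planch}
\int\widehat p(t)^2\prod_kf(\langle t,a_k\rangle)^2\,dt\ge e^{-cm}J(1).
\end{equation}

The function $\sqrt V$ is subadditive, so $V(t)\le2V(s)+2V(t-s)$. With the Cauchy--Schwarz inequality this yields
\[
0\le\widehat p(t)=\frac1{J(8)}\int e^{-4V(s)-4V(t-s)}\,ds\le\frac{J(4)}{J(8)}\,e^{-V(t)}\le e^{cm-V(t)}.
\]
Thus the set $\{V>c'm\}$ contributes at most $e^{cm-c'm}J(1)$ to the integral in \eqref{planch}. For large $c'$ this is less than half of the right-hand side of \eqref{planch}. On the remaining set the integrand is at most $1$ and vanishes outside $\Omega$.
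\end{proof}

The third lemma is a reverse Minkowski inequality. The reduction to stable lattices is the one used in \cite{RS}.

\begin{lemma}\label{lmink}
If a lattice $\mathcal L$ of rank $k$ has at least $K$ points of norm at most $R$, then it has a sublattice of determinant at most $e^{R^2+ck}/K$.
\end{lemma}

\begin{proof}
Put $\Theta(\mathcal L)=\sum_{v\in\mathcal L}e^{-\|v\|^2}$, so that $\Theta(\mathcal L)\ge Ke^{-R^2}$.

Let $\mathcal S$ be stable of rank $j$, and let $0<\alpha\le1$. The Voronoi cell of $v\in\mathcal S$ has volume $1$. By Lemma~\ref{lRS}, its points $x$ satisfy $\|x\|^2/2\le\|v\|^2+cj$. Hence
\[
\Theta(\alpha\mathcal S)\le e^{cj}\int e^{-\alpha^2\|x\|^2/2}\,dx\le e^{cj}\alpha^{-j}.
\]
For $\alpha>1$, monotonicity gives $\Theta(\alpha\mathcal S)\le e^{cj}$.

The canonical filtration (see \cite{G,RS}) is a chain of primitive sublattices $\{0\}=\mathcal L_0\subset\dots\subset\mathcal L_l=\mathcal L$. Its quotients, realized by orthogonal projection, have the form $\alpha_i\mathcal S_i$, where $\mathcal S_i$ is stable and $\alpha_1<\dots<\alpha_l$. By Poisson summation, a Gaussian sum over a translate of a lattice does not exceed the sum over the lattice itself. Therefore
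\[
\Theta(\mathcal L)\le\prod_i\Theta(\alpha_i\mathcal S_i)\le e^{ck}/\det\mathcal L_{i_0},
\]
where $i_0$ is the number of indices with $\alpha_i\le1$.
\end{proof}

\begin{proof}[Proof of Theorem\/ $\ref{tsample}$]
Write $m=m_a$ and $\varphi=\varphi_a(1)$.

{\it Step $1$: reduction of the dimension.} Let $a_k=a_k'+a_k''$, where $a_k'$ is the projection of $a_k$ onto the span of the eigenvectors of $U^TU$ with eigenvalues greater than $1$. By Lemma~\ref{ldim}, this span has dimension $\ll m$, and $\sum\|a_k''\|^2\ll m$.

We have $\varphi_a(\lambda)=\E e^{-\|S_\lambda\|^2/2}$, where $S_\lambda$ has characteristic function $e^{-\lambda\chi_a}$. Projection decreases the norm, so $\varphi_{a'}(1)\ge\varphi$. Next, $\chi_a(\xi)\le2\chi_{a'}(\xi)+\sum\langle\xi,a_k''\rangle^2$, and the two terms on the right are independent. By Jensen's inequality,
\[
\varphi_{a'}(1/2)\le e^{cm}\varphi_a(1/4)\le e^{cm}\varphi .
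\]
Finally, the Gram matrices satisfy $\G=\G'+\G''$, where $\tr\G''\ll m$. Replacing $\G'$ by $\G$ multiplies the determinant of any subgroup by at most $\exp(\tr\G''/2)$.

We may therefore replace $a$ by $a'$ and assume that $d\ll m$, keeping the numbers $m$ and $\varphi$. If $d=0$, we take $\Gamma=\Z^n$. Otherwise $J(1)=(2\pi)^{d/2}\varphi_a(1)$ and $J(1/2)=(4\pi)^{d/2}\E e^{-\|S_{1/2}\|^2}$. It follows that
\[
\varphi\le J(1)\le J(1/2)\le e^{cm}\varphi ,
\]
and Lemma~\ref{lbohr} applies.

{\it Step $2$: the nearest integer vectors.} Put
\[
\Delta_0=\sqrt{\det(I+\G)}=\sqrt{\det(I+U^TU)}.
\]
For $t\in\Omega$, let $z(t)$ be the integer vector from the definition of $\Omega$, and let $\mathcal Z=z(\Omega)$. Since $1-\cos x\gg x^2$ for $|x|\le\pi$,
\begin{equation}\label{near}
\|t\|^2+\|Ut-2\pi z(t)\|^2\ll m,\qquad t\in\Omega .
\end{equation}
For a fixed value of $z(t)$, this confines $t$ to an ellipsoid of volume at most $e^{cm}/\Delta_0$. Hence
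\begin{equation}\label{Zlow}
|\mathcal Z|\ge e^{-cm}\varphi\,\Delta_0 .
\end{equation}

{\it Step $3$: small doubling.} Let $\zeta$ be centered Gaussian with covariance matrix $(I+U^TU)^{-1}$. Its density is at most $\Delta_0$. The variances $v_k$ of $\langle\zeta,a_k\rangle$ satisfy $v_k\le1$ and $\sum v_k\le d$. By \v Sid\'ak's inequality \cite{Si},
\[
\PP\{|U\zeta|\le\pi/4\}\ge\prod_k\PP\{|\langle\zeta,a_k\rangle|\le\pi/4\}\ge\prod_ke^{-cv_k}\ge e^{-cm}.
\]
Also $\PP\{\|\zeta\|^2+\|U\zeta\|^2>x\}\le2^{d/2}e^{-x/4}$. Consequently, for a suitable constant $c''$, the set
\[
\Omega_0=\{t:\ |Ut|\le\pi/4,\ \ \|t\|^2+\|Ut\|^2\le c''m\}
\]
has volume at least $e^{-cm}/\Delta_0$.

For each $z\in\mathcal Z+\mathcal Z$, choose $t_1,t_2\in\Omega$ with $z=z(t_1)+z(t_2)$. On the set $t_1+t_2+\Omega_0$ we have $|Ut-2\pi z|\le3\pi/4$. So these sets are disjoint for different $z$. By the subadditivity of $\sqrt V$, they all lie in a set $\{V\le cm\}$, whose volume is at most $e^{cm}J(1)$. Together with \eqref{Zlow}, this gives
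\[
|\mathcal Z+\mathcal Z|\le e^{cm}\varphi\,\Delta_0\le e^{cm}|\mathcal Z|.
\]

{\it Step $4$: duality.} Equip $\Z^n$ with the dual norm
\[
\|z\|_*^2=\langle(I+\G)^{-1}z,z\rangle=\min_t\big(\|t\|^2+\|z-Ut\|^2\big),
\]
and let $\det_*$ be the corresponding determinant. By \eqref{near}, $\|z\|_*^2\ll m$ on $\mathcal Z$. Apply Lemma~\ref{lPFR} and subtract one point of the resulting subset. We obtain a subgroup of $\Z^n$ of rank $\ll m$ with at least $e^{-cm}\varphi\Delta_0$ points of dual norm $\ll\sqrt m$. By Lemma~\ref{lmink}, it contains a subgroup $\mathcal L$ with $\det_*\mathcal L\le e^{cm}/(\varphi\Delta_0)$. Replacing $\mathcal L$ by $\Z^n\cap\R\mathcal L$, we may assume that it is primitive.

Let $\Gamma=\{z\in\Z^n:\langle z,v\rangle=0\text{ for all }v\in\mathcal L\}$. The quotient of $(\Z^n,I+\G)$ by $\Gamma$ is the lattice dual to $\mathcal L$. Hence the corank of $\Gamma$ equals the rank of $\mathcal L$, and $\det\Gamma=\Delta_0\det_*\mathcal L\le e^{cm}/\varphi$.
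\end{proof}

\section{Arbitrary spectral measures}\label{s5}

We shall apply Theorem~\ref{tsample} to a Poisson sample from $W$. The difficulty is to show that the structure found for the sample also describes $W$ itself. For this purpose we choose the subgroup canonically and follow its evolution as points are added. First we pass from a subgroup to a lattice $\Lambda$.

\begin{lemma}\label{lframe}
Let $\Gamma\subset\Z^n$ be primitive of corank $r$. There exist a lattice $\Lambda\supset\Z^r$ in $\R^r$, a linear map $h:\R^r\to\R^d$ and a matrix $\M\ge I$ of order $r+d$ with the following properties.

$1$. We have $[\Lambda:\Z^r]\sqrt{\det\M}=\det\Gamma$.

$2$. For any $x\in\R^d$ and $w\in\Z^n+\R\Gamma$, there is $\nu\in\Lambda$ such that $y=(\nu,x-h\nu)$ satisfies $\langle\M^{-1}y,y\rangle\le\|w\|^2+\|x-U^Tw\|^2$.

Moreover,
\begin{equation}\label{fw}
\ell_a(1)\le\log\det\Gamma+2r .
\end{equation}
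\end{lemma}

\begin{proof}
Let $P:\R^n\to\R^n/\R\Gamma$ be the quotient map, and let $e_k$ be the standard basis of $\R^n$. Choose $r$ linearly independent vectors among the $Pe_k$. Use them as a basis to identify the quotient with $\R^r$. Put $\Lambda=P\Z^n$, and define $h$ by $hPe_k=a_k$ for the chosen indices. Put $y_k=(Pe_k,a_k-hPe_k)$ for all $k$, and define
\[
T:\R^n\times\R^d\to\R^r\times\R^d,\qquad T(w,v)=\sum_kw_ky_k-(0,v).
\]
Let $\M=TT^T=0\oplus I+\sum y_ky_k^T$. The chosen indices contribute $I\oplus0$ to the sum, so $\M\ge I$.

The kernel of $T$ is $\{(w,U^Tw):w\in\R\Gamma\}$. Complete a basis $(\gamma_i)$ of $\Gamma$ to a basis of $\Z^n$ by vectors $b_j$. The vectors $(\gamma_i,U^T\gamma_i)$, the vectors $(b_j,0)$ and the standard basis of $\{0\}\times\R^d$ together span a parallelepiped of volume $1$. The first group lies in the kernel and spans volume $\det\Gamma$. The images of the others span volume $[\Lambda:\Z^r]^{-1}$. On the orthogonal complement of its kernel, $T$ multiplies volumes by $\sqrt{\det\M}$. This proves property~1.

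For $\nu=Pw$ we have $y=T(w,U^Tw-x)$. Since $\langle\M^{-1}y,y\rangle$ is the least squared norm of a preimage of $y$, property~2 follows.

Finally, apply \eqref{low2} to the vector $Y$ with characteristic function $\exp(-\sum(1-\cos\langle\cdot,y_k\rangle))$. Here $I+\A=\M+I\oplus0$, and its determinant is at most $2^r\det\M$. This gives \eqref{fw}.
\end{proof}

For a subgroup $\Gamma\subset\Z^n$, put $\Psi(\Gamma)=\log\det\Gamma-4\operatorname{rank}\Gamma$. Only finitely many subgroups have determinant below a given bound, so $\Psi$ attains its minimum. Every minimizer is primitive. The standard inequality
\[
\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\,\det\Gamma'
\]
(see \cite{G}) implies that
\begin{equation}\label{sub}
\Psi(\Gamma\cap\Gamma')+\Psi(\Gamma+\Gamma')\le\Psi(\Gamma)+\Psi(\Gamma').
\end{equation}
Hence a sum of minimizers is a minimizer, and there is a largest minimizer $\Gamma_a$. Let $r_a$ be its corank, and put
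\[
\Pi(a)=\log\det\Gamma_a+3r_a,
\]
\[
\kappa_a(x)=\min\Big\{1,\ \min_{w\in\Z^n+\R\Gamma_a}\big(\|w\|^2+\|x-U^Tw\|^2\big)\Big\}.
\]
These are Borel functions that do not depend on the order of the $a_k$. Comparison with $\Gamma=\{0\}$ shows that $0\le\Pi(a)\le4n$. By minimality and Theorem~\ref{tsample}, $\log\det\Gamma_a+4r_a\le\ell_a(1)+cm_a$. Together with \eqref{fw}, this gives
\begin{equation}\label{Pi}
\ell_a(1)+r_a\le\Pi(a)\le\ell_a(1)+cm_a .
\end{equation}

\begin{lemma}\label{linc}
Let $a'=(a_1,\dots,a_n,x)$. Then $\Pi(a')-\Pi(a)\ge\kappa_a(x)/4$.
\end{lemma}

\begin{proof}
Regard $\Z^n$ as a subgroup of $\Z^{n+1}$; this does not change $\Psi$. Put $\Gamma=\Gamma_a$, $\Gamma'=\Gamma_{a'}$ and $\Gamma''=\Gamma'\cap\Z^n$. We have $\Psi(\Gamma\cap\Gamma')\ge\Psi(\Gamma)$, so \eqref{sub} gives $\Psi(\Gamma+\Gamma')\le\Psi(\Gamma')$. Therefore $\Gamma\subset\Gamma''$.

If $\Gamma'\subset\Z^n$, then $\Gamma'=\Gamma$, and $\Pi$ increases by $3$. Otherwise $\Gamma'=\Gamma''+\Z v$, where $v_{n+1}\ge1$. Let $\varrho$ be the distance from $v$ to $\R\Gamma''$ in the quadratic form associated with $a'$. Then $\varrho\ge v_{n+1}$ and $\det\Gamma'=\varrho\det\Gamma''$. The corank of $\Gamma''$ in $\Z^n$ is $r_{a'}$. Since $\Psi(\Gamma'')\ge\Psi(\Gamma)$, we obtain
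\[
\Pi(a')-\Pi(a)\ge\log\varrho+r_a-r_{a'} .
\]
If $\Gamma''\ne\Gamma$, then $r_a-r_{a'}\ge1$, because $\Gamma$ is primitive. If $\Gamma''=\Gamma$, then $r_a=r_{a'}$. In that case either $v_{n+1}\ge2$ and $\varrho\ge2$, or $v_{n+1}=1$ and $\varrho^2\ge1+\kappa_a(x)$. Each alternative gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem\/ $\ref{main}$]
Put $\Phi=\Phi(D,1)$. We first construct a model with
\begin{equation}\label{goal}
W\{A\}+r\ll m,\qquad\Delta\le e^{cm}/\Phi .
\end{equation}

{\it Step $1$: choice of a sample.} Suppose that $\Sigma=0$ and that $W$ is finite. Let $\mathbf E_\lambda$ denote expectation when $a$ lists the points of a Poisson process with intensity $\lambda W$. We take $4\le\lambda\le8$.

We have $\mathbf E_\lambda\chi_a=\lambda\psi$, and $\log\E e^{-\chi(\xi)}$ is a convex functional of $\chi$. By Jensen's inequality and the concavity of $\ell$,
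\[
\mathbf E_\lambda\ell_a(1)\le\ell(\lambda)\le\ell(1/2)+15m .
\]
On the other hand, $1-e^{-u}\ge u/2$ for $0\le u\le1$. The formula for the Laplace functional of a Poisson process therefore gives
\[
\mathbf E_\lambda\varphi_a(1)\le\mathbf E_\lambda\varphi_a(1/4)\le\E e^{-\lambda\psi(\xi)/8}\le e^{-\ell(1/2)}.
\]
It follows that $\mathbf E_\lambda\ell_a(1/4)\ge\ell(1/2)$ and $\mathbf E_\lambda\big(\ell(1/2)-\ell_a(1)\big)^+\le1$. In particular, $\mathbf E_\lambda m_a\ll m$. Now \eqref{Pi} yields
\begin{equation}\label{mean}
\mathbf E_\lambda r_a+\mathbf E_\lambda|\Pi(a)-\ell(1/2)|\ll m,\qquad4\le\lambda\le8 .
\end{equation}

Differentiate the series for $\mathbf E_\lambda\Pi(a)$ term by term and use Lemma~\ref{linc}:
\[
\frac d{d\lambda}\mathbf E_\lambda\Pi(a)=\mathbf E_\lambda\int\big(\Pi(a,x)-\Pi(a)\big)W\{dx\}\ge\frac14\,\mathbf E_\lambda\int\kappa_a(x)\,W\{dx\}.
\]
By \eqref{mean}, the integral of the left-hand side over $[4,8]$ is $\ll m$. Using \eqref{mean} once more, we find a single finite sequence $a$ such that
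\begin{equation}\label{good}
r_a+\int\kappa_a(x)\,W\{dx\}\ll m,\qquad\log\det\Gamma_a\le\Pi(a)\le\ell(1)+cm .
\end{equation}

{\it Step $2$: the model.} Apply Lemma~\ref{lframe} to $\Gamma_a$, and put $A=\{x:\kappa_a(x)=1\}$. Then $W\{A\}\ll m$. For $x\notin A$, let $\nu(x)$ be the first point in a fixed enumeration of $\Lambda$ for which $\langle\M^{-1}y(x),y(x)\rangle\le\kappa_a(x)$. By \eqref{good}, $\tr(\M^{-1}\A)\ll m$. Hence
\[
\det(I+\A)\le\det(\M+\A)\le e^{cm}\det\M .
\]
Thus $\Delta\le e^{cm}\det\Gamma_a$, and \eqref{goal} follows.

{\it Step $3$: the general case.} For $\varepsilon>0$, choose non-zero orthogonal vectors $u_j$ such that
\[
\Sigma+\int_{\|x\|\le\varepsilon}xx^T\,W\{dx\}=\sum_ju_ju_j^T .
\]
For $\delta>0$, let $W'$ be the restriction of $W$ to $\{\|x\|>\varepsilon\}$ plus $\delta^{-2}\sum E_{\delta u_j}$. As $\delta\to0$ and then $\varepsilon\to0$, the exponent associated with $W'$ tends pointwise to $\psi$. Fix a small $\varepsilon$. For all small $\delta$, Steps 1 and 2 give a model for $e(W')$ that satisfies \eqref{goal}, with the numbers $m$ and $\Phi$ of the original distribution $D$.

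Since $W'\{A\}\ll m$, the points $\delta u_j$ lie outside $A$ when $\delta$ is small. Every non-zero vector of $\Lambda$ has norm at least $[\Lambda:\Z^r]^{-1}$. So $\nu(\delta u_j)\ne0$ would imply $\Delta\ge1/\delta$, which is impossible for small $\delta$. Now keep the model on $\{\|x\|>\varepsilon\}$, and declare all other points non-exceptional, with $\nu(x)=0$. This is a model for $D$ with the same matrix $\A$. It proves \eqref{goal}, and hence the right inequality in \eqref{two}.

{\it Step $4$: the trace.} Apply the left inequality in \eqref{two} to $D^{1/2}$, using the model just found. We get
\[
[\Lambda:\Z^r]\sqrt{\det(I+\A/2)}\ge e^{-cm}/\Phi(D^{1/2},1)\ge e^{-cm}\Delta .
\]
Since $\log\frac{1+x}{1+x/2}\ge\frac x{2(1+x)}$ for $x\ge0$, it follows that $\tr(\A(I+\A)^{-1})\ll m$. This completes the proof of \eqref{model}.
\end{proof}

\section{Proofs of the consequences}\label{s6}

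The following lemma selects a time at which the loss in Theorem~\ref{main} is outweighed by the increase of $\Phi$.

\begin{lemma}\label{ltime}
There exist $\delta\in[0,\ell(1)]$ and $\lambda\in[(1+\delta)^{-c},1]$ such that
\[
m(D^\lambda,1)\le2+\delta,\qquad\ell(\lambda)+c_1m(D^\lambda,1)\le\ell(1)-\delta/2+2c_1 .
\]
\end{lemma}

\begin{proof}
For $j\ge0$, put $\delta_j=\ell(1)-\ell(2^{-j})$. The doubling exponent at time $2^{-j}$ is $m_j=1+\delta_{j+1}-\delta_j$. If $m_i>2+\delta_i/(2c_1)$, then
\[
\delta_{i+1}+2c_1>\Big(1+\frac1{2c_1}\Big)(\delta_i+2c_1).
\]
Since $\delta_i\le\ell(1)$, there is a first index $j$ with $m_j\le2+\delta_j/(2c_1)$. It satisfies $2^j\le(1+\delta_j)^c$. Take $\delta=\delta_j$ and $\lambda=2^{-j}$.
\end{proof}

\begin{proof}[Proof of Corollary\/ $\ref{cor1}$]
The first inequality follows from \eqref{two}, because $m\le1+\ell(1)$. The second follows from \eqref{two} and Lemma~\ref{ltime}, because $\B(D^\lambda,1)$ is non-increasing in $\lambda$.

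In proving \eqref{green} we may assume that $T<\infty$. Put $\varphi(\lambda)=\Phi(D^\lambda,1)$. The integral of $\varphi$ over those $\lambda\le T$ for which $\varphi(\lambda)<\varphi(\lambda/2)/4$ is at most
\[
\frac14\int_0^T\varphi(\lambda/2)\,d\lambda\le\frac12\int_0^T\varphi(\lambda)\,d\lambda .
\]
For all other $\lambda$ we have $m(D^\lambda,1)\le1+\log4$, so $\varphi(\lambda)\ll\B(D^\lambda,1)$. This bounds the left side of \eqref{green} by the right side. The converse bound is immediate from \eqref{two}.
\end{proof}

\begin{proof}[Proof of Corollary\/ $\ref{cor2}$]
We have $\Phi(D^\lambda,\tau)=\E e^{-\|S_\lambda\|^2/2\tau^2}\gg\PP\{\|S_\lambda\|\le\tau\}$. By the strong Markov property, the mean time spent before $T$ in any closed ball of diameter $\tau$ is at most $\int_0^T\PP\{\|S_\lambda\|\le\tau\}\,d\lambda$. Cover $\R^d$ by such balls centered at the points of a cubic lattice, and sum the Gaussian weights. This gives the reverse inequality for the integrals, with a constant depending on $d$. Now apply \eqref{green}.

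A random walk is recurrent if and only if its mean number of visits to the unit ball is infinite. This number equals the mean occupation time for the process with distributions $e(\lambda F)$. By monotonicity, the integral of $\B$ may be replaced by a sum.
\end{proof}

\begin{proof}[Proof of Theorem\/ $\ref{tQ}$]
The upper bound follows from \eqref{QPhi}, \eqref{two} and $|\widehat F|\le|\widehat D|$.

Let $\widetilde S$ have distribution $\widetilde F$, and put $\Phi=\Phi(D,1)$. We claim that in all three cases
\begin{equation}\label{sym}
\E e^{-\|\widetilde S\|^2/2}\ge e^{-cm}\Phi .
\end{equation}
In case (a) the left-hand side is $e^{-\ell(2)}$, and \eqref{sym} follows from concavity.

In the other cases, write $\widetilde S=\sum\widetilde X_k$ with independent $\widetilde X_k$ having distributions $\widetilde F_k$. Take a model satisfying \eqref{model}. Then $\PP\{\widetilde X_k\notin A\}\ge p$ for all $k$, where $p=1/2$ in case (b) and $p=m(D,1)/m$ in case (c). The event that no $\widetilde X_k$ belongs to $A$ has probability at least $\exp(-2W\{A\}/p)\ge e^{-cm}$. Conditionally on this event, the summands remain independent, and $Y=\sum y(\widetilde X_k)$ has covariance matrix at most $2\A/p$. By \eqref{low1} and \eqref{model},
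\[
\sup_x\E e^{-\|\widetilde S-x\|^2/2}\ge e^{-cm}\Delta^{-1}\ge e^{-cm}\Phi .
\]
The supremum is attained at $x=0$, which proves \eqref{sym}.

Since $\psi(t)\le4\psi(t/2)$, we also have
\[
\E e^{-\|\widetilde S\|^2/8}\le\E e^{-2\psi(\xi/2)}\le\E e^{-\psi(\xi)/2}\le e^m\Phi .
\]
Hence, for every $R>0$,
\[
e^{-cm}\Phi\le\E e^{-\|\widetilde S\|^2/2}\le\PP\{\|\widetilde S\|\le R\}+e^{m-3R^2/8}\,\Phi .
\]
Take $R=\tau/2$, with $c_2$ sufficiently large. It remains to note that $\PP\{\|\widetilde S\|\le\tau/2\}\le Q(F,\tau)$ and $\Phi\ge\B(D,1)$.
\end{proof}

\begin{proof}[Proof of Theorem\/ $\ref{tinv}$]
We may assume that $\tau=1$. Let $D$ be as in Theorem~\ref{tQ}. By \eqref{QPhi}, $\Phi(D,1)\ge e^{-1/8}q$. Take $\delta$ and $\lambda$ from Lemma~\ref{ltime}; note that $\delta\le L$. Take a model for $D^\lambda$ satisfying \eqref{model}. Denote its rank by $r_0$, and put $\M=I+\A$. Then $\Delta\ll e^{-\delta/2}/q$. Put
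\[
\rho=\frac{c_1(2+\delta)}{\lambda N}\ll\frac{(2+\delta)^c}N .
\]
If $c_3$ is large, then $\rho\sqrt N$ is smaller than any prescribed absolute constant. By \eqref{model} and Markov's inequality, all $x$ outside a set of $W$-measure at most $N$ satisfy
\begin{equation}\label{lev}
x\notin A,\qquad\langle\M^{-1}y(x),y(x)\rangle\le\rho .
\end{equation}

Let $\M_1$ be the upper left $r_0\times r_0$ block of $\M$, and let $\M_2$ be its Schur complement. Then $\M_1\ge I$, $\M_2\ge I$ and $\det\M=\det\M_1\det\M_2$. Completing the square, we find a linear map $h'$ such that every $x$ satisfying \eqref{lev} has the form
\[
x=h'\nu+v,\qquad\nu\in\Lambda,\quad\langle\M_1^{-1}\nu,\nu\rangle\le\rho,\quad\langle\M_2^{-1}v,v\rangle\le\rho .
\]

We first count the possible $\nu$, using the Euclidean structure given by $\M_1^{-1}$. In this structure $\det\Lambda=1/\Delta_1$, where $\Delta_1=[\Lambda:\Z^{r_0}]\sqrt{\det\M_1}$. Let the lattice points of norm at most $\sqrt\rho$ span a subspace of dimension $r_1$, and let $\Lambda_1$ be its intersection with $\Lambda$. The standard basis vectors have norm at most $1$. Hence $\det(\Lambda/\Lambda_1)\le1$ and $\det\Lambda_1\ge1/\Delta_1$. The covering radius of $\Lambda_1$ is at most $\sqrt{r_1\rho}$. So the Voronoi cells of the points in question lie in a ball of radius $2\sqrt{r_1\rho}$, and the number of these points is at most $\Delta_1(c\rho)^{r_1/2}$.

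Next consider the ellipsoid containing $v$. Let $r_2$ of its semi-axes exceed $1/2$, and let $\mathcal E$ be its section by their span. In this span take a cubic lattice with step $r_2^{-1/2}$, or $\{0\}$ if $r_2=0$. Every $v$ lies within distance $1$ of a lattice point in $2\mathcal E$. The cubes centered at these points lie in $3\mathcal E$. So their number is at most $\sqrt{\det\M_2}\,(c\rho)^{r_2/2}$.

The product of the two sets of lattice points defines a CGAP $K$ of rank $r=r_1+r_2$. The set $[K]_1$ contains all $x$ satisfying \eqref{lev}, and the size of $K$ is
\[
s\le\Delta\,(c\rho)^{r/2}\ll\frac{e^{-\delta/2}}q\Big(\frac{c\,(2+\delta)^c}N\Big)^{r/2}\ll\frac1q\Big(\frac{(r+1)^c}N\Big)^{r/2}.
\]
Finally, $1\le s\le\Delta\,(c\rho)^{r/2}\ll q^{-1}N^{-r/4}$, which gives $r\ll L/\log N$.
\end{proof}

\begin{proof}[Proof of Corollary\/ $\ref{cor3}$]
Apply Theorem~\ref{tinv} to $F_a$. We obtain a CGAP $K'$ such that the mean number of indices $k$ with $\widetilde Xa_k\notin[K']_\tau$ is at most $2N=pn'$. Hence there is a number $z$ with $|z|>\tau/\varkappa$ such that $za_k\in[K']_\tau$ for all but at most $n'$ indices. Take $K=z^{-1}K'$.
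\end{proof}

\end{document}
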